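# Measuring Transferability with Fewer Samples than Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The transfer measure of Zhang, Zhao, Yu and Poupart quantifies whether all near-optimal source classifiers remain near-optimal on a target domain. Their estimation theorem pays for the Rademacher complexity of both domains. We improve it in two steps. For arbitrary classes and distributions, we remove the target complexity and reduce the coefficient of the source complexity from 4 to the optimal value 2. We then show that for regular $d$-parameter models, uniform convergence itself is suboptimal. The transfer measure over the *unknown* $\delta$-minimal set can be estimated to relative accuracy $\eta\gtrsim\sqrt\delta$ from
$$O\big(\eta^{-2}(d+\sqrt d/\delta)+d\log^2(1/\delta)\big)$$
samples per domain, and the first term is necessary in each domain. Every method that estimates the risk uniformly on that set needs $\Omega(\eta^{-2}d/\delta)$ samples, and finding even one member of the set needs $\Omega(d/\delta)$. The result covers misspecified softmax heads with cross entropy. Up to powers of $\log(1/\delta)$, it also covers halfspaces with the 0-1 loss on smooth distributions.

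## 1 Introduction

Training on a source domain rarely singles out one classifier. Many have almost the same source error, and the learner may return any of them. Before deployment, one would like to know that all of them also work on the target domain. Zhang et al. [1] call this property *transferability* and quantify it by a transfer measure. Their main estimation result [1, Thm. 10] bounds this measure by its empirical version plus Rademacher complexities of the two domains.

One line of later work relates the population measure to gradients and Hessians [2, 3]. Another obtains transfer rates from related moduli while avoiding their estimation [4]. Where such quantities are estimated, the usual tool is uniform convergence, possibly localized [5–8]. That tool estimates the risk of every candidate classifier, although only one number is wanted. This raises a question:

> *Must we be able to learn the near-optimal classifiers before we can tell whether they transfer?*

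We show that the answer is no. Theorem 2 first strengthens the bound of [1] in its full generality. Our main result, Theorem 5, gives a new estimator for regular models, and Theorem 6 gives the matching lower bound. The table shows the sample sizes for accuracy a constant multiple of $\delta$, with logarithms omitted.

| Task or method | Samples | At $\delta=d^{-1/2}$ |
|---|---|---|
| VC form of [1, Thm. 10], with the minimal set given | $O(d/\delta^2)$ | $d^2$ |
| Any uniform estimate of the risk on that set (Prop. 7) | $\Omega(d/\delta)$ | $d^{3/2}$ |
| Finding one $\delta$-minimal classifier (Prop. 7) | $\Omega(d/\delta)$ | $d^{3/2}$ |
| **Estimating the transfer measure (Thms. 5, 6)** | $\Theta(d+\sqrt d/\delta)$ | $d$ |

## 2 What Has to Be Estimated?

**Settings and Notation** We observe independent i.i.d. samples $\widehat{\mathcal S}$ and $\widehat{\mathcal T}$, of sizes $m$ and $k$, from a source $\mathcal S$ and a target $\mathcal T$. An example is $\xi=(x,y)$, and $\epsilon_{\mathcal D}(h)$ is the expected loss of $h$ on $\mathcal D$. Suprema are assumed measurable. Norms are Euclidean for vectors and operator norms for multilinear maps. The standard normal distribution function is $\Phi$.

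**Definition 1 (transfer measures [1]).** For a class $\Gamma\subseteq\mathcal H$, put $\epsilon_{\mathcal D}^*=\inf_\Gamma\epsilon_{\mathcal D}$ and
$$\mathtt T_\Gamma(\mathcal S\|\mathcal T)=\sup_{h\in\Gamma}\big[(\epsilon_{\mathcal T}(h)-\epsilon_{\mathcal T}^*)-(\epsilon_{\mathcal S}(h)-\epsilon_{\mathcal S}^*)\big].$$
The symmetric measure $\mathtt T_\Gamma(\mathcal S,\mathcal T)$ is the larger of the two one-sided measures. The realizable measure is $\mathtt T^{\mathtt r}_\Gamma(\mathcal S,\mathcal T)=\sup_\Gamma|\epsilon_{\mathcal S}-\epsilon_{\mathcal T}|$.

Let $\mathcal F_\Gamma$ be the loss class. Let $\mathfrak R_m(\mathcal F_\Gamma)$ and $\mathfrak R_k(\mathcal F_\Gamma)$ be its Rademacher complexities under the source and the target. For the 0-1 loss and fixed $\Gamma$, [1, Thm. 10] states that with probability $1-\alpha$,
$$\mathtt T_\Gamma(\mathcal S\|\mathcal T)\le \mathtt T_\Gamma(\widehat{\mathcal S}\|\widehat{\mathcal T})+4\mathfrak R_m(\mathcal F_\Gamma)+4\mathfrak R_k(\mathcal F_\Gamma)+\sqrt{\tfrac{2\log(4/\alpha)}m}+\sqrt{\tfrac{2\log(4/\alpha)}k}.\tag{1}$$

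The class that matters for transferability is the $\delta$-minimal set
$$\Gamma_\delta=\{h\in\mathcal H:\epsilon_{\mathcal S}(h)\le\inf_{\mathcal H}\epsilon_{\mathcal S}+\delta\},\qquad \mathtt T_\delta:=\mathtt T_{\Gamma_\delta}(\mathcal S\|\mathcal T).$$
If $\Gamma_\delta$ contains a target optimum, every member of $\Gamma_\delta$ has target excess risk at most $\delta+\mathtt T_\delta$ [1, Prop. 5]. We therefore ask for an estimate with
$$|\widehat{\mathtt T}-\mathtt T_\delta|\le\eta\,(\delta+\mathtt T_\delta).\tag{2}$$
The set $\Gamma_\delta$ depends on the unknown source distribution, so the right side of (1) cannot be computed for it.

## 3 Computing Transferability with Fewer Samples

Proofs are in Appendix A.

### 3.1 Estimation for arbitrary classes

Write $o_m(\mathcal S)=\epsilon_{\mathcal S}^*-\mathbb E\,\epsilon^*_{\widehat{\mathcal S}}$ for the optimism of the best training error, and define $o_k(\mathcal T)$ likewise.

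**Theorem 2 (estimation error without target complexity).** *Let the loss take values in $[0,1]$, fix any $\Gamma$, and put $t=\sqrt{2(1/m+1/k)\log(1/\alpha)}$. Each of the following holds with probability at least $1-\alpha$:*
$$\begin{aligned}
\mathtt T_\Gamma(\mathcal S\|\mathcal T)&\le\mathtt T_\Gamma(\widehat{\mathcal S}\|\widehat{\mathcal T})+o_m(\mathcal S)+t,\\
\mathtt T_\Gamma(\mathcal S,\mathcal T)&\le\mathtt T_\Gamma(\widehat{\mathcal S},\widehat{\mathcal T})+\max\{o_m(\mathcal S),o_k(\mathcal T)\}+t,\\
\mathtt T^{\mathtt r}_\Gamma(\mathcal S,\mathcal T)&\le\mathtt T^{\mathtt r}_\Gamma(\widehat{\mathcal S},\widehat{\mathcal T})+t/2.
\end{aligned}$$
*Moreover $o_m(\mathcal S)\le2\mathfrak R_m(\mathcal F_\Gamma)$. The first inequality fails in general if $o_m(\mathcal S)$ is replaced by $c\,\mathfrak R_m(\mathcal F_\Gamma)$ with $c<2$.*

The first inequality is always tighter than (1). If $\epsilon_{\mathcal S}^*=0$, it has no complexity term at all. However, the empirical measure can greatly overestimate the true one. To achieve (2) with few samples we need a different estimator.

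### 3.2 Estimation below the uniform convergence rate

From now on $\mathcal H=\{h_\theta:\theta\in\mathbb R^d,\ \|\theta\|\le1\}$, and we write $\epsilon_{\mathcal D}(\theta)$ for $\epsilon_{\mathcal D}(h_\theta)$. Other radii are handled by rescaling. The loss need not be convex or continuous, provided a smooth proxy has almost the same expectation.

**Definition 3 (regular pair).** Let $\Lambda\ge2$, and let $f(\theta,\xi)$ be a known function that is smooth in $\theta\in\mathbb R^d$ and integrable in $\xi$. Put $F_{\mathcal D}=\mathbb E_{\mathcal D}f$. The pair $(\mathcal S,\mathcal T)$ is *$\Lambda$-regular at level $\delta$* if the following hold for $\mathcal D\in\{\mathcal S,\mathcal T\}$.

- **(R1)** There are seminorms $N_\xi$ such that, for all $\theta$, $j\ge1$ and $q\ge2$,
$$|\nabla^jf(\theta,\xi)[u_1,\dots,u_j]|\le j^j\prod_iN_\xi(u_i),\qquad \|N_\xi(u)\|_{L_q(\mathcal D)}\le\Lambda\sqrt q\,\|u\|.$$
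- **(R2)** $\epsilon_{\mathcal D}$ is $C^3$, and $\|\nabla^j(F_{\mathcal D}-\epsilon_{\mathcal D})\|\le\delta$ on $\mathbb R^d$ for $j=1,2,3$.
- **(R3)** Some $\theta_{\mathcal S}$ with $\|\theta_{\mathcal S}\|\le1/2$ satisfies $\epsilon_{\mathcal S}(\theta)-\epsilon_{\mathcal S}(\theta_{\mathcal S})\ge\|\theta-\theta_{\mathcal S}\|^2/\Lambda$ for all $\|\theta\|\le1$.

Condition (R3) is quadratic growth on the source. No curvature is required of the target, and no relation between the domains is assumed.

**Proposition 4 (linear heads).** *Suppose the features $z$ satisfy $\|\langle u,z\rangle\|_{L_q}\le L\sqrt q\|u\|$ for $q\ge2$ in both domains.*

*(a) For a $K$-class softmax head with logits $(\theta z,0)$ and cross entropy, (R1) and (R2) hold with $f$ equal to the loss and $\Lambda=\max\{2,3L\}$.*

*(b) Let $h_\theta(x_0,z)=\operatorname{sign}(x_0+\langle\theta,z\rangle)$ with the 0-1 loss. Suppose that in both domains $x_0=x_0'+\sigma\zeta$, where $\zeta$ is a standard normal variable independent of $(x_0',z,y)$. Then (R1) and (R2) hold for an explicit $f$ with $\Lambda=O_{L,\sigma}(\sqrt{\log(2/\delta)})$.*

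In (b), neither $x_0'$ nor $\zeta$ is observed. The smoothness condition holds, for example, for mixtures of Gaussians with covariances at least $\sigma^2I$. Neither part assumes a model for the labels.

**Theorem 5 (estimation below uniform convergence).** *There is an absolute constant $a$ with the following property. Let $(\mathcal S,\mathcal T)$ be $\Lambda$-regular at level $\delta$, and let $\Lambda^a\sqrt\delta\le\eta\le1/2$. If*
$$\min\{m,k\}\ge\Lambda^a\Big(\frac{d+\sqrt d/\delta}{\eta^2}+d\log^2\frac1\delta\Big)\log\frac2\alpha,$$
*then the estimator of Section 4 satisfies (2) with probability at least $1-\alpha$.*

### 3.3 Optimality

The next two results hold both for binary cross entropy and for the 0-1 loss. They use pairs with Gaussian class-conditional distributions, which satisfy (R3) and the hypotheses of Proposition 4 with absolute constants. Here $c>0$ is absolute and $\delta,\eta\le c$.

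**Theorem 6 (lower bound).** *If an estimator satisfies (2) with probability at least $2/3$ on all these pairs, then*
$$\min\{m,k\}\ge c\,\eta^{-2}\big(d+\sqrt d/\delta\big).$$

**Proposition 7 (cost of uniform convergence and of learning).** *Require success probability $2/3$ on all these pairs.*

*(a) Estimating $\epsilon_{\mathcal T}-\epsilon_{\mathcal T}(\theta_{\mathcal S})$ within $\eta\delta$, uniformly on $\Gamma_\delta$, requires $k\ge cd/(\eta^2\delta)$, even if $\mathcal S$ is known.*

*(b) Returning an element of $\Gamma_\delta$ requires $m\ge cd/\delta$.*

By (a), no refinement of the uniform deviation bound behind (1), including localization, can reach the sample size of Theorem 5. Up to the logarithms, we gain a factor of order $\min\{\sqrt d,1/\delta\}$ over all such refinements.

Fix $L$, $\sigma$ and the growth constant, and consider the range of $\eta$ in Theorem 5. For binary cross entropy, Theorems 5 and 6 then match **up to constants** whenever $\eta\le1/\log(1/\delta)$ or $\delta\log^2(1/\delta)\le d^{-1/2}$. In the remaining cases, and for the 0-1 loss, they match up to powers of $\log(1/\delta)$.

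## 4 Algorithm for Measuring Transferability

Near $\theta_{\mathcal S}$, the transfer measure is determined by two Hessians and by the vector $g=\nabla\epsilon_{\mathcal T}(\theta_{\mathcal S})$. Two obstacles remain. We cannot locate $\theta_{\mathcal S}$ to within the radius $\sqrt\delta$ of $\Gamma_\delta$. We also cannot estimate $g$ accurately enough to plug it in. We will instead produce two independent, nearly unbiased estimates of $g$ and combine them in a dual formula.

### 4.1 Estimating the gradient at an unknown optimum

Let $\tilde\theta$ be a rough estimate of $\theta_{\mathcal S}$, and let $G$ be a rough estimate of the source Hessian. For one example $\xi$, define vector-valued multilinear maps
$$b_j[u_1,\dots,u_j]=\frac1{j!}\nabla^{j+1}f(\tilde\theta,\xi)[u_1,\dots,u_j,\cdot\,],\qquad j\ge0.$$
Put $a_1[u]=u-G^{-1}b_1[u]$, and $a_j=-G^{-1}b_j$ for $j\ne1$. Formally, $u=\theta_{\mathcal S}-\tilde\theta$ solves $u=\sum_j\mathbb E_{\mathcal S}a_j[u,\dots,u]$. Iterating this equation gives a sum over rooted trees with ordered children.

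Suppose we have $n$ fresh examples from each domain. Given such a tree with $s$ nodes, assign disjoint batches of $\lfloor n/s\rfloor$ examples to its nodes. The root receives target examples and all other nodes receive source examples. The *value* of a node with $j$ children is the batch average of $a_j$, or of $b_j$ at the root, applied to the values of its children.

Let $\hat g$ be the sum of the root values over all trees with at most $J=\lceil\log_2(1/\delta)\rceil$ nodes. Different trees may reuse examples. There are at most $4^J\le4/\delta^2$ trees.

### 4.2 Estimating the transfer measure

> **Algorithm 1.** Input: the two samples, $f$, $\delta$, and a parameter $\tau>0$.
>
> 1. Split each sample into four folds of size $n$.
> 2. Let $\tilde\theta$ minimize the average of $f$ over $\|\theta\|\le1$ on source fold 1.
> 3. Let $G$ and $H$ be the averages of $\nabla^2f(\tilde\theta,\xi)$ on source fold 2 and target fold 2. Return 0 if $G$ is not positive definite.
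> 4. Compute the tree sum $\hat g_1$ from the third folds and $\hat g_2$ from the fourth folds.
> 5. Return $\widehat V(H-G)+\widehat V(-H)$, where
> $$\widehat V(M)=\inf_{\lambda\ge\lambda_0+\tau}\Big\{\tfrac12\hat g_1^\top(\lambda G-M)^{-1}\hat g_2+\lambda\delta\Big\},\qquad\lambda_0=\max\{0,\lambda_{\max}(G^{-1/2}MG^{-1/2})\}.$$

The estimator in Theorem 5 takes $\tau=\eta/\Lambda^{O(1)}$ and returns the median of $O(\log(2/\alpha))$ runs on disjoint subsamples. Apart from step 2, which is convex for cross entropy, it optimizes only over a scalar.

The estimator also covers unseen targets. For fixed $\mathcal S$, the measure $\mathtt T_\delta$ is a supremum of affine functions of $\mathcal T$, hence convex in $\mathcal T$. Apply Theorem 5 to regular pairs $(\mathcal S,\mathcal S_1),\dots,(\mathcal S,\mathcal S_N)$, each with failure probability $\alpha/N$. With probability $1-\alpha$, the number $\max_i(\widehat{\mathtt T}_i+\eta\delta)/(1-\eta)$ then bounds the transfer measure to every mixture of the $\mathcal S_i$.

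## 5 Related Work

**Transfer measures** The definitions and the bound (1) are from [1]. Expanding the transfer measure in gradients and Hessians is due to Hemati et al. [2] and Chen et al. [3], who derive population upper bounds. Lemma 8 is a two-sided version of that idea. Hanneke and Kpotufe [4] study the closely related modulus of transfer. Localized discrepancies [6, 7] and tests for trade-off functions [8] rely on uniform convergence. We know of no earlier minimax rate for the transfer measure.

**Estimating without learning** The $\sqrt d$ phenomenon for quadratic functionals is classical [9, 10]. Kong and Valiant [11] use it to estimate the best achievable risk with fewer samples than learning requires. Our functional is a nonsmooth extremum over an unknown set. The hard instances in Theorem 6 are the usual mean and spiked-covariance mixtures [10, 12]. Distribution-free testing is often about as hard as learning [13, 14], so one should not expect such savings without assumptions.

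**Bias reduction** Estimating Taylor terms from independent batches is a known technique. See Robins et al. [15], Koltchinskii and Li [16], and Chang and Kuchibhotla [17]. The last of these reaches nearly proportional dimension for linear regression. Lemma 10 applies the technique to the classical tree expansion of an implicit function. We use it as a tool and prove the form we need. Smoothing the 0-1 loss, with one coefficient normalized, follows Horowitz [18].

**Stochastic programming** Theorem 2 uses the familiar fact that an empirical optimum has a bias of known sign [19]. Yang and Yuan [20] study the limits of plug-in value estimation for linear objectives. The duality behind step 5 is standard [21]. The analysis of its bilinear version, uniformly in the multiplier, is our main new ingredient.

## 6 Conclusions

In regular models, transferability can be measured with polynomially fewer samples than uniform convergence or learning requires. For arbitrary classes, the upper confidence bound of [1] needs no target complexity.

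Theorem 5 requires regularity and $\eta\ge\Lambda^a\sqrt\delta$. At finer accuracy, higher derivatives affect the measure, and we do not know the optimal rate. We also do not know whether the term $d\log^2(1/\delta)$ can be removed. The constants are not optimized, and we report no experiments.

**Broader Impact** The estimator can confirm transferability as well as refute it. Its guarantee depends on Definition 3 and on features chosen independently of the evaluation samples.

## References

[1] G. Zhang, H. Zhao, Y. Yu, P. Poupart. Quantifying and improving transferability in domain generalization. NeurIPS, 2021.

[2] S. Hemati, G. Zhang, A. Estiri, X. Chen. Understanding Hessian alignment for domain generalization. ICCV, 2023.

[3] Y. Chen, H. Si, G. Zhang, H. Zhao. Moment alignment: unifying gradient and Hessian matching for domain generalization. UAI, 2025.

[4] S. Hanneke, S. Kpotufe. Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189.

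[5] P. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. Ann. Statist., 2005.

[6] Y. Zhang, M. Long, J. Wang, M. Jordan. On localized discrepancy for domain adaptation. arXiv preprint, 2020.

[7] Z. Wang, Y. Mao. On $f$-divergence principled domain adaptation: an improved framework. NeurIPS, 2024.

[8] K. Shi, Q. Wang, C. Ma. When are trade-off functions testable from finite samples? arXiv:2605.10774.

[9] P. Bickel, Y. Ritov. Estimating integrated squared density derivatives. Sankhyā A, 1988.

[10] Y. Ingster, A. Tsybakov, N. Verzelen. Detection boundary in sparse regression. Electron. J. Stat., 2010.

[11] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.

[12] T. Cai, Z. Ma, Y. Wu. Optimal estimation and rank detection for sparse spiked covariance matrices. Probab. Theory Related Fields, 2015.

[13] E. Blais, R. Ferreira Pinto Jr., N. Harms. VC dimension and distribution-free sample-based testing. STOC, 2021.

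[14] X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel, R. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346.

[15] J. Robins, L. Li, E. Tchetgen Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections, 2008.

[16] V. Koltchinskii, M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

[17] W. Chang, A. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

[18] J. Horowitz. A smoothed maximum score estimator for the binary response model. Econometrica, 1992.

[19] W.-K. Mak, D. Morton, R. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. Oper. Res. Lett., 1999.

[20] H. Yang, M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.

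[21] J. Moré, D. Sorensen. Computing a trust region step. SIAM J. Sci. Stat. Comput., 1983.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

Fix $\gamma>0$. Choose deterministic $h_0,h_1\in\Gamma$ such that $h_0$ maximizes $\epsilon_{\mathcal T}-\epsilon_{\mathcal S}$ and $h_1$ minimizes $\epsilon_{\mathcal T}$, each up to $\gamma$. Then
$$\mathtt T_\Gamma(\widehat{\mathcal S}\|\widehat{\mathcal T})\ge Z:=\epsilon_{\widehat{\mathcal T}}(h_0)-\epsilon_{\widehat{\mathcal T}}(h_1)-\epsilon_{\widehat{\mathcal S}}(h_0)+\epsilon^*_{\widehat{\mathcal S}},$$
and $\mathbb EZ\ge\mathtt T_\Gamma(\mathcal S\|\mathcal T)-o_m(\mathcal S)-2\gamma$. Replacing one example changes $Z$ by at most $2/m$ or $2/k$. McDiarmid's inequality gives $\mathbb P(Z<\mathbb EZ-t)\le\alpha$. Letting $\gamma\to0$ proves the first bound.

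For the second bound, apply the first to whichever population one-sided measure is larger. For the third, apply Hoeffding's inequality at a fixed near-maximizer of $|\epsilon_{\mathcal S}-\epsilon_{\mathcal T}|$. Symmetrization gives
$$o_m(\mathcal S)\le\mathbb E\sup_\Gamma(\epsilon_{\mathcal S}-\epsilon_{\widehat{\mathcal S}})\le2\mathfrak R_m(\mathcal F_\Gamma).$$

For sharpness, let every label be $+1$. Source inputs are uniform on $[0,1]$, and target inputs equal 2. Let $\Gamma$ consist of $h_0\equiv-1$ and, for each finite $A\subset[0,1]$, the classifier that is positive exactly on $A\cup\{2\}$. All source risks equal 1, so $\mathtt T_\Gamma(\mathcal S\|\mathcal T)=1$. Since $\epsilon^*_{\widehat{\mathcal S}}=0$, the empirical measure is 0. Finally, $\mathfrak R_m(\mathcal F_\Gamma)=1/2$ for all $m$, while $t\to0$ as $m,k\to\infty$. ∎

### A.2 Proof of Proposition 4

(a) Here $\theta$ is a matrix with the Frobenius norm. Take $N_\xi(u)=3\|uz\|$. Minkowski's inequality over the rows gives $\|N_\xi(u)\|_{L_q}\le3L\sqrt q\|u\|$. The first derivative of the loss is at most $2\|uz\|$ in absolute value.

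For $j\ge2$, normalize so that $\|u_iz\|\le1$. The $j$th derivative equals
$$\partial_{s_1}\cdots\partial_{s_j}\log\mathbb E\exp\Big(\sum_is_iA_i\Big)\Big|_{s=0},$$
where $A_i$ is the coordinate of $(u_iz,0)$ at a label drawn from the softmax distribution. For complex $|s_i|\le1/(2j)$, the expectation is within $e^{1/2}-1$ of 1. Its logarithm therefore has modulus at most $1.05$. Cauchy's estimate bounds the derivative by $1.05(2j)^j\le(3j)^j$. This proves (R1), and (R2) is immediate.

(b) Define
$$\psi(v)=\frac12-\frac1\pi\int_0^\omega\frac{\sin tv}t\,dt,\qquad f(\theta,\xi)=\psi\big(y(x_0+\langle\theta,z\rangle)\big).$$
Since $|\psi^{(j)}|\le\omega^j$, (R1) holds with $N_\xi(u)=\omega|\langle u,z\rangle|$.

Put $v=y(x_0'+\langle\theta,z\rangle)$. Given $(x_0',z,y)$, the expectation of $f$ is
$$\frac12-\frac1\pi\int_0^\omega\frac{\sin tv}t\,e^{-\sigma^2t^2/2}dt.$$
The expected 0-1 loss is $\Phi(-v/\sigma)$, which by Fourier inversion is the same expression with $\omega=\infty$. Hence, for $1\le j\le3$,
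$$\|\nabla^j(F_{\mathcal D}-\epsilon_{\mathcal D})\|\le(\sqrt3L)^j\int_\omega^\infty t^{j-1}e^{-\sigma^2t^2/2}dt.$$
This is at most $\delta$ for some $\omega=O_{L,\sigma}(\sqrt{\log(2/\delta)})$. ∎

### A.3 Proof of Theorem 5

In this subsection, $C$ denotes a quantity bounded by a fixed power of $\Lambda$, which may change between occurrences. The exponent $a$ is chosen last, so we may assume $\delta\le1/C$. Write $H_{\mathcal D}=\nabla^2\epsilon_{\mathcal D}(\theta_{\mathcal S})$ and $g=\nabla\epsilon_{\mathcal T}(\theta_{\mathcal S})$.

By (R1) and Hölder's inequality, for all $\theta$ and all unit vectors $u_i$,
$$\Big\|\frac1{j!}\nabla^{j+1}f(\theta,\xi)[u_1,\dots,u_{j+1}]\Big\|_{L_2}\le K_j:=\big(8\Lambda\sqrt{j+1}\big)^{j+1}.\tag{3}$$
Here we used $(j+1)^{j+1}/j!\le(2e)^{j+1}$. Condition (R1) also justifies differentiating under expectations. By (3) and (R2), the first three derivatives of $F_{\mathcal D}$ and $\epsilon_{\mathcal D}$ are bounded by $C$. By (R3), $\nabla\epsilon_{\mathcal S}(\theta_{\mathcal S})=0$ and $H_{\mathcal S}\succeq2I/\Lambda$.

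For a symmetric matrix $M$, define
$$V(p,M)=\max\{\langle p,u\rangle+\tfrac12u^\top Mu:\ u^\top Gu\le2\delta\}.$$
Note that $V(-p,M)=V(p,M)$.

**Lemma 8 (quadratic model).** *Let $\sqrt\delta\le\gamma\le1/C$. Suppose $\|G-H_{\mathcal S}\|\le\gamma$, $\|H-H_{\mathcal T}\|\le\gamma$ and $\|\bar g-g\|\le\gamma\sqrt\delta$. Then*
$$|\mathtt T_\delta-V(\bar g,H-G)-V(\bar g,-H)|\le C\gamma(\delta+\mathtt T_\delta).$$

*Proof.* Put $U=\Gamma_\delta-\theta_{\mathcal S}$ and $\mathcal E=\{u:u^\top Gu\le2\delta\}$. Define
$$e(u)=\epsilon_{\mathcal S}(\theta_{\mathcal S}+u)-\epsilon_{\mathcal S}(\theta_{\mathcal S}),\qquad\phi_-(u)=\epsilon_{\mathcal T}(\theta_{\mathcal S})-\epsilon_{\mathcal T}(\theta_{\mathcal S}+u),\qquad\phi_+=-\phi_--e.$$
Definition 1 gives $\mathtt T_\delta=\max_U\phi_++\max_U\phi_-$.

We have $G\succeq I/\Lambda$. So $U$ and $2\mathcal E$ lie in the ball $\mathcal B$ of radius $3\sqrt{\Lambda\delta}\le1/2$. On $\mathcal B$, Taylor's theorem gives $|e(u)-\frac12u^\top Gu|\le C\gamma\,u^\top Gu$. Therefore
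$$(1-C\gamma)\mathcal E\subseteq U\subseteq(1+C\gamma)\mathcal E,$$
and the two sets are at Hausdorff distance at most $C\gamma\sqrt\delta$.

On $\mathcal B$, the functions $\phi_+$ and $\phi_-$ are within $C\gamma\delta$ of $\langle\bar g,u\rangle+\frac12u^\top(H-G)u$ and $-\langle\bar g,u\rangle-\frac12u^\top Hu$, respectively. These quadratics are $(\|g\|+C\sqrt\delta)$-Lipschitz on $\mathcal B$. The total error is thus at most $C\gamma(\delta+\sqrt\delta\|g\|)$.

Finally, $U$ contains the centered ball of radius $\sqrt\delta/C$, and $\max_U\phi_+\ge0$. Hence $\mathtt T_\delta\ge\max_U\phi_-\ge\sqrt\delta\|g\|/C-C\delta$, which gives $\sqrt\delta\|g\|\le C(\delta+\mathtt T_\delta)$. ∎

**Lemma 9 (rough estimates).** *Let $n\ge d$. With probability at least $0.95$, each of*
$$\|\tilde\theta-\theta_{\mathcal S}\|,\quad\|\nabla F_{\mathcal S}(\tilde\theta)\|,\quad\|G-\nabla^2F_{\mathcal S}(\tilde\theta)\|,\quad\|G-H_{\mathcal S}\|,\quad\|H-H_{\mathcal T}\|$$
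*is at most $\rho:=C(\sqrt{d/n}+\delta)$.*

*Proof.* Let $X_u$ be the centered empirical average of $f(\theta_{\mathcal S}+u,\xi)-f(\theta_{\mathcal S},\xi)$ on source fold 1. By (R1), its increments are sub-Gaussian with scale $C\|u-u'\|/\sqrt n$. Dudley's inequality [22, Thm. 8.1.3] gives
$$\mathbb E\sup_{\|u\|\le t}|X_u|\le Ct\sqrt{d/n}.$$

At $u=\tilde\theta-\theta_{\mathcal S}$, empirical optimality, (R2) and (R3) give $\|u\|^2/\Lambda\le|X_u|+\delta\|u\|$. Let $t_0\ge2\Lambda\delta$ and $i\ge1$. If $2^{i-1}t_0<\|u\|\le2^it_0$, then $|X_u|\ge4^{i-1}t_0^2/(2\Lambda)$. By Markov's inequality, this has probability at most $C2^{-i}\sqrt{d/n}/t_0$. Summing over $i$ bounds $\|\tilde\theta-\theta_{\mathcal S}\|$ as claimed, with probability $0.99$.

Now condition on $\tilde\theta$. For a fixed unit vector $u$, the variable $\nabla^2f(\tilde\theta,\xi)[u,u]$ is bounded by $4N_\xi(u)^2$, so it is sub-exponential. Apply Bernstein's inequality [22, Thm. 2.8.1] and a union bound over a $1/4$-net of size $9^d$. With probability $0.98$, both $G$ and $H$ are within $C\sqrt{d/n}$ of their conditional means. The remaining bounds follow from (R2) and the derivative bounds. ∎

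**Lemma 10 (nearly unbiased gradient).** *Let $n\ge CdJ^2$. Condition on values of $\tilde\theta,G,H$ that satisfy Lemma 9. Then*
$$\|\mathbb E\hat g-g\|\le C\delta,\qquad\operatorname{Cov}(\hat g)\preceq(C/n)I.$$

*Proof.* Put $\beta=1/32$ and $q=2\beta^2$.

*Step 1: one tree.* Suppose the nodes of a tree carry independent random multilinear maps. Suppose that, at any fixed unit vectors, each map has mean of norm at most $\beta$ and covariance at most $\nu^2I$, where $d\nu^2\le\beta^2$. We claim that the value $W$ of a tree with $s$ nodes satisfies
$$\mathbb E\|W\|^2\le q^s,\qquad\operatorname{Cov}(W)\preceq s\nu^2q^{s-1}I.\tag{4}$$

We use induction on $s$. The children of the root have independent values $W_l$, from subtrees of sizes $s_l$ with $\sum_ls_l=s-1$. Conditioning on these values gives
$$\mathbb E\|W\|^2\le(\beta^2+d\nu^2)\prod_l\mathbb E\|W_l\|^2\le q^s.$$
For a unit vector $v$, the expected conditional variance of $\langle v,W\rangle$ is at most $\nu^2q^{s-1}$. The conditional mean is a multilinear form in the $W_l$ of norm at most $\beta$. By the Efron–Stein inequality, its variance is at most
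$$\sum_l\beta^2\cdot s_l\nu^2q^{s_l-1}\cdot q^{s-1-s_l}=\tfrac12(s-1)\nu^2q^{s-1}.$$
Adding the two terms proves (4).

*Step 2: rescaling.* For $2\le j\le J+1$ we have $K_j\le64\Lambda^2(24\Lambda\sqrt{J+2})^{j-1}$. Choose $\kappa=1/(C_1\sqrt J)$, with $C_1$ a sufficiently large fixed power of $\Lambda$, so that
$$\Lambda\kappa^{j-1}K_j\le2^{-j-3}\qquad(2\le j\le J+1),\tag{5}$$
and so that $\nabla^2\epsilon_{\mathcal S}\succeq I/\Lambda$ within distance $2\kappa$ of $\theta_{\mathcal S}$. Our assumptions on $n$ and $\delta$ ensure that $\Lambda\rho\le\beta\kappa$. In particular, $\|G^{-1}\|\le\Lambda$.

In a tree with $2\le s\le J$ nodes, replace each $a_j$ by $\kappa^{j-1}a_j$. Replace the root map $b_j$ by $\beta\kappa^{j-1}b_j/K_1$. The numbers of children sum to $s-1$, so the original value is $\kappa K_1/\beta$ times the rescaled value.

All rescaled maps have means of norm at most $\beta$. For $a_0$ and $a_1$, this follows from
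$$\mathbb Ea_0=-G^{-1}\nabla F_{\mathcal S}(\tilde\theta),\qquad\mathbb Ea_1=G^{-1}\big(G-\nabla^2F_{\mathcal S}(\tilde\theta)\big),$$
which have norm at most $\Lambda\rho$. For the other maps it follows from (3) and (5). By the same two bounds, every batch average has covariance at most $\nu^2I$ with $\nu^2=Cs/(\kappa^2n)$. The condition $d\nu^2\le\beta^2$ holds because $n\ge CdJ^2$.

*Step 3: covariance.* By (4), the original value of a tree with $s$ nodes has covariance at most $(Cs^2q^{s-1}/n)I$. For $s=1$, this follows directly from (3). There are at most $4^{s-1}$ trees with $s$ nodes. By the triangle inequality in $L_2$, the standard deviation of $\langle v,\hat g\rangle$ for unit $v$ is at most
$$\sqrt{C/n}\,\sum_{s\ge1}s\,(4\sqrt q)^{s-1}\le C/\sqrt n.$$

*Step 4: bias.* By independence, the mean value of a tree is obtained by replacing each map by its mean. Let $\mathscr T$ be the set of all finite trees in which every node has at most $J$ children.

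Let $u^\circ$ be the sum of the values of the trees in $\mathscr T$, when every node, including the root, carries $\mathbb E_{\mathcal S}a_j$. By Step 2, a tree with $s$ nodes contributes norm at most $\kappa\beta^s$. The sum therefore converges absolutely, and $\|u^\circ\|\le\kappa$. Grouping the trees by the number of children of the root gives
$$u^\circ=\sum_{j\le J}\mathbb E_{\mathcal S}a_j[u^\circ,\dots,u^\circ],\qquad\text{that is,}\qquad\sum_{j\le J}\mathbb E_{\mathcal S}b_j[u^\circ,\dots,u^\circ]=0.$$

Put $\theta^\circ=\tilde\theta+u^\circ$. For either domain, Taylor's theorem with (3) and (5) gives
$$\Big\|\nabla F_{\mathcal D}(\theta^\circ)-\sum_{j\le J}\mathbb E_{\mathcal D}b_j[u^\circ,\dots,u^\circ]\Big\|\le K_{J+1}\kappa^{J+1}\le2^{-J}\le\delta.\tag{6}$$
With (R2), this yields $\|\nabla\epsilon_{\mathcal S}(\theta^\circ)\|\le2\delta$. Since $\|\theta^\circ-\theta_{\mathcal S}\|\le\rho+\kappa\le2\kappa$, local strong convexity gives $\|\theta^\circ-\theta_{\mathcal S}\|\le2\Lambda\delta$. By (6) and (R2), the vector $\sum_{j\le J}\mathbb E_{\mathcal T}b_j[u^\circ,\dots,u^\circ]$ is then within $C\delta$ of $g$.

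This vector is the sum over $\mathscr T$ of the tree values with $\mathbb E_{\mathcal T}b_j$ at the root. The trees with at most $J$ nodes contribute exactly $\mathbb E\hat g$. The others contribute norm at most $C\sum_{s>J}4^{s-1}\beta^s\le C\delta$. ∎

**Lemma 11 (bilinear dual estimator).** *Let $M$ be symmetric, let $r,\tau>0$, and put $\lambda_0=\max\{0,\lambda_{\max}(M)\}$ and $R_\lambda=(\lambda I-M)^{-1}$. Let $p_1,p_2\in\mathbb R^d$ be independent, with mean $p$ and covariances at most $s^2I$. Define*
$$V=\max_{\|u\|\le r}\big\{\langle p,u\rangle+\tfrac12u^\top Mu\big\},\qquad\widehat V=\inf_{\lambda\ge\lambda_0+\tau}\tfrac12\big(p_1^\top R_\lambda p_2+\lambda r^2\big).$$
*Then $\mathbb P(|\widehat V-V|>\tau r^2)\le350\,\varpi$, where $\varpi=s^2\sqrt d/(\tau^2r^2)$.*

*Proof.* Put $\psi(\lambda)=\frac12(p^\top R_\lambda p+\lambda r^2)$. Strong duality for the trust-region problem [21] states that $V=\inf_{\lambda>\lambda_0}\psi(\lambda)$. Let $\lambda_1=\lambda_0+\tau$ and $v(\lambda)=\|R_\lambda p\|$. The function $v$ is nonincreasing and tends to zero, and $\psi'=(r^2-v^2)/2$.

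*Deterministic bounds.* Let $\lambda_*$ minimize $\psi$ on $[\lambda_1,\infty)$. Then $\psi'(\lambda_*)\ge0$, and $\psi'\le r^2/2$ everywhere. Hence
$$v(\lambda_*)\le r,\qquad\psi(\lambda_*)\le V+\tau r^2/2.\tag{7}$$
For $\lambda\ge\lambda_1$ we have $R_\lambda-R_{\lambda+\tau}=\tau R_\lambda R_{\lambda+\tau}\succeq\frac\tau2R_\lambda^2$. Since $V\le\psi(\lambda+\tau)$, it follows that
$$\psi(\lambda)\ge V-\tau r^2/2+\tau v(\lambda)^2/4.\tag{8}$$
The last term of (8) will absorb the noise when $v(\lambda)$ is large.

With $e_i=p_i-p$, the objective defining $\widehat V$ equals $\psi+(X+Y)/2$, where
$$X(\lambda)=e_1^\top R_\lambda e_2,\qquad Y(\lambda)=(e_1+e_2)^\top R_\lambda p.$$
Both $X$ and $Y$ vanish at infinity.

*The bilinear term.* Independence gives $\mathbb E(e_1^\top Qe_2)^2\le s^4\|Q\|_F^2$ for every matrix $Q$. Thus
$$\mathbb E\sup_{\lambda\ge\lambda_1}|X|\le\int_{\lambda_1}^\infty\mathbb E|X'|\,d\lambda\le\int_{\lambda_1}^\infty\frac{s^2\sqrt d}{(\lambda-\lambda_0)^2}\,d\lambda=\frac{s^2\sqrt d}\tau.$$
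So $\sup|X|\le\tau r^2/8$, except with probability $8\varpi$.

*The linear term.* Fix $\lambda'\ge\lambda_1$. Work in an eigenbasis of $M$ and bound the Euclidean norm by the $\ell_1$ norm. This gives
$$\int_{\lambda'}^\infty\|R_\lambda^2p\|\,d\lambda\le\|R_{\lambda'}p\|_1\le\sqrt d\,v(\lambda').$$
By Cauchy–Schwarz,
$$\mathbb E\sup_{\lambda\ge\lambda'}Y^2\le2\int_{\lambda'}^\infty\mathbb E|YY'|\,d\lambda\le4s^2\sqrt d\,v(\lambda')^2.$$
For $i\ge0$, let $I_i$ be the half-line $\{\lambda\ge\lambda_1:v(\lambda)\le2^ir\}$. Markov's inequality gives
$$\mathbb P\Big(\sup_{I_i}|Y|>4^i\tau r^2/8\Big)\le256\cdot4^{-i}\varpi.$$
Outside these events, choose for each $\lambda$ the least $i$ with $\lambda\in I_i$. We obtain $|Y|\le\tau r^2/8$ on $I_0$, and $|Y|\le\tau v^2/2$ elsewhere.

The total failure probability is at most $(8+1024/3)\varpi\le350\varpi$. On the remaining event, (8) gives $\widehat V\ge V-\tau r^2$. Evaluating the objective at $\lambda_*$ and using (7) gives $\widehat V\le V+\tau r^2$. ∎

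*Proof of Theorem 5.* Set $\tau=\eta/C_2$, where $C_2$ is a sufficiently large fixed power of $\Lambda$. For $a$ large enough, we have $\sqrt\delta\le\tau$, and each run has fold size
$$n\ge C\big(\tau^{-2}(d+\sqrt d/\delta)+dJ^2\big).$$
Condition on values of $\tilde\theta,G,H$ that satisfy Lemma 9. Then $\hat g_1$ and $\hat g_2$ are independent with a common mean $\bar g$. Lemma 10 gives $\|\bar g-g\|\le C\delta\le C\tau\sqrt\delta$. Also $\rho\le C\tau$. So Lemma 8 applies with $\gamma=C\tau$.

Now change variables by $G^{-1/2}$ and apply Lemma 11 with $r^2=2\delta$ and $s^2=C/n$. For $M=H-G$ and for $M=-H$, we get $|\widehat V(M)-V(\bar g,M)|\le2\tau\delta$. The total failure probability of these two bounds is at most $C\sqrt d/(n\tau^2\delta)\le0.05$.

With probability at least $0.9$, a single run therefore has error at most $C\tau(\delta+\mathtt T_\delta)\le\eta(\delta+\mathtt T_\delta)$. By Hoeffding's inequality, the median of $O(\log(2/\alpha))$ independent runs satisfies (2) with probability at least $1-\alpha$. ∎

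### A.4 Proofs of Theorem 6 and Proposition 7

In this subsection all constants are absolute.

**The hard pairs.** Under $P_{w,\Sigma}$, the label $y$ is uniform on $\{\pm1\}$. Given $y$, the variables $x_0\sim N(y,1)$ and $z\sim N(yw,\Sigma)$ are independent. The logistic head uses only $z$. Both risks have the form $\phi(\langle\theta,w\rangle,\theta^\top\Sigma\theta)$, with
$$\phi(s,q)=\mathbb E\log\big(1+e^{-s-\sqrt q\zeta}\big)\qquad\text{or}\qquad\phi(s,q)=\Phi\Big(-\frac{1+s}{\sqrt{1+q}}\Big),$$
where $\zeta\sim N(0,1)$. On $|s|\le1/2$ and $0\le q\le2$, both $-\partial_s\phi$ and $\partial_q\phi$ lie in an interval $[c_0,C_0]$ with $c_0>0$. For the logistic loss, this follows because Gaussian integration by parts expresses $\partial_q\phi$ as half the expected second derivative of the loss.

We use $P_0=P_{0,I}$, $P_{av,I}$ and $P_{0,I\pm bvv^\top}$, where $v\in\{\pm d^{-1/2}\}^d$, $0<a\le1/4$ and $0<b\le1/2$. The hypotheses of Proposition 4 clearly hold. We check (R3).

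- If $w=0$, the minimizer is 0, and (R3) follows from $\partial_q\phi\ge c_0$.
- For $P_{av,I}$ with cross entropy, the logistic model is well specified with minimizer $2av$. For $\|\theta\|\le1$ and unit $u$, the event $\{|\langle\theta,z\rangle|\le3,\ |\langle u,z\rangle|\ge1/10\}$ has probability at least $1/2$. So the Hessian is bounded below on the unit ball.
- For $P_{av,I}$ with the 0-1 loss, the risk is $\Phi(-\sqrt{1+a^2}\cos\vartheta)$, where $\vartheta$ is the angle between $(1,av)$ and $(1,\theta)$. On the unit ball, $\sin\vartheta\ge\|\theta-av\|/2$. So (R3) holds with minimizer $av$.

All the Hessians are bounded above. Hence $\Gamma_\delta$ contains the ball of radius $t=c_1\sqrt\delta$ around $\theta_{\mathcal S}$.

*Proof of Theorem 6.* Put $\Delta=\epsilon_{\mathcal T}-\epsilon_{\mathcal S}$. Since $\epsilon_{\mathcal T}^*\le\epsilon_{\mathcal T}(\theta_{\mathcal S})$, every $\theta\in\Gamma_\delta$ satisfies
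$$\mathtt T_\delta\ge\Delta(\theta)-\Delta(\theta_{\mathcal S}).$$
Set $a=8\eta\sqrt\delta/(c_0c_1)$ and $b=4\eta/(c_0c_1^2)$. Each of the following pairs $(\mathcal S,\mathcal T)$ has $\mathtt T_\delta\ge4\eta\delta$.

- For $(P_0,P_{av,I})$, the point $\theta=-tv$ gives $\mathtt T_\delta\ge c_0at$.
- For $(P_{av,I},P_0)$, the point $\theta=\theta_{\mathcal S}+tv$ gives $\mathtt T_\delta\ge c_0at-2C_0a^2\ge c_0at/2$, because $\eta$ is small.
- For $(P_0,P_{0,I+bvv^\top})$ and $(P_{0,I-bvv^\top},P_0)$, the point $\theta=tv$ gives $\mathtt T_\delta\ge c_0bt^2$.

The pair $(P_0,P_0)$ has $\mathtt T_\delta=0$. For $\eta\le1/4$, an estimator satisfying (2) distinguishes this pair from each of the four families with probability $2/3$. Draw $v$ uniformly. The mixture must then be at total variation distance at least $1/3$ from the null, so $\chi^2\ge4/9$.

In each family only one sample changes its law. Let $n$ be the size of that sample, and let $v'$ be an independent copy of $v$. We have $\mathbb Ee^{\lambda\langle v,v'\rangle}\le e^{\lambda^2/(2d)}$. For the mean perturbations,
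$$1+\chi^2=\mathbb E\,e^{na^2\langle v,v'\rangle}\le e^{n^2a^4/(2d)}.$$
For the covariance perturbations, when $2nb^2<d$,
$$1+\chi^2=\mathbb E\big(1-b^2\langle v,v'\rangle^2\big)^{-n/2}\le\mathbb E\,e^{nb^2\langle v,v'\rangle^2}\le(1-2nb^2/d)^{-1/2}.$$
Therefore $n\ge c\sqrt d/a^2$ and $n\ge cd/b^2$. Both bounds apply to $n=m$ and to $n=k$. ∎

*Proof of Proposition 7.* Suppose $n$ examples from $P_{av,I}$ yield a cube point $\hat v$ with $\|\hat v-v\|\le1/2$, with probability at least $2/3$. On success, at most a fraction $1/16$ of the signs are wrong. The expected fraction of wrong signs is thus at most $3/8$. On the other hand, all information about $v$ is carried by the vectors $yz\sim N(av,I)$. Under the uniform prior, each sign is misjudged with probability at least $\Phi(-a\sqrt{n/d})$. Hence $n\ge cd/a^2$.

(a) Use the pairs $(P_0,P_{av,I})$, with $a$ as in the previous proof. Here $\epsilon_{\mathcal T}(\theta_{\mathcal S})=\phi(0,0)$ for all $v$. If $\|v-v'\|>1/2$, the two target risks at $t(v-v')/\|v-v'\|\in\Gamma_\delta$ differ by more than $c_0at/2=4\eta\delta$. So any cube point consistent with a uniform $\eta\delta$-estimate is within $1/2$ of $v$. This gives $k\ge cd/(\eta^2\delta)$.

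(b) Use the pairs $(P_{av,I},P_0)$, with $a=A\sqrt\delta$ for a large constant $A$. By (R3), every element of $\Gamma_\delta$ is within $O(\sqrt\delta)$ of the minimizer, which is $av$ or $2av$ according to the loss. After rescaling, its nearest cube point is within $1/2$ of $v$. This gives $m\ge cd/\delta$. ∎
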